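# Dynamic Differential Privacy for Distributed Learning: A Proof without Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual variable perturbation lets the nodes of a network train a classifier while keeping each update differentially private. This is the main theorem of Zhang and Zhu. The existing proofs compare Jacobian determinants, and they need an additional smoothing and limiting argument when the regularizer has only the one derivative that the theorem assumes. We replace these steps by a scalar inequality and Fubini's theorem. The observation is that adding a data point slides the noise vector parallel to that point's feature vector, so volumes can be compared one line at a time. We also show that the resulting privacy bound is exact.

## I. Introduction

In *distributed machine learning*, the nodes of a network keep their training data and exchange only their current classifiers. These messages can still reveal individual records. Zhang and Zhu [1] addressed this risk for regularized *empirical risk minimization* (ERM) solved by the *alternating direction method of multipliers* (ADMM). Their *dual variable perturbation* (DVP) adds noise to the dual variable before each local minimization. Their Theorem 1 states that every update is then differentially private in the sense of [2].

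The usual way to prove such a statement is to compute the density of the output, which involves the determinant of a Hessian. We instead compare the two noise vectors that produce the same output with and without a given record. They differ by a multiple of the record's feature vector, so the comparison is one-dimensional. The contributions are as follows:

(i) We prove the privacy theorem for DVP without Hessians, determinants or approximation. Appendix A contains the whole proof.

(ii) The proof works under the hypotheses as stated in [1], where the regularizer is differentiable only once. It also extends to nonsmooth regularizers and convex constraints.

(iii) We show that the bound cannot be improved. This resolves a discrepancy in [1], whose proof uses the noise parameter $\zeta=\hat\alpha/2$ while its pseudocode prints $\zeta=\hat\alpha$. The theorem is true for the first value and false for the second.

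### A. Related Work

An update of DVP is an instance of *objective perturbation*, due to Chaudhuri, Monteleoni and Sarwate [3], [4]. The proof in [1] follows [4]: it changes variables from the noise to the output and estimates the eigenvalues of a rank-two perturbation of the Jacobian. We keep two ideas from [4]. The noise is recovered from the optimality condition, and its density is controlled by the triangle inequality.

The determinant estimate has since been shortened. Redberg and Wang [6] add or remove one record and apply the matrix determinant lemma; see also [7]. Watkins and Arora [8] handle the replacement of a record by comparing both Hessians with that of the shared records, which gives one logarithmic term where [4] has two. These papers use Gaussian noise, but their determinant step does not depend on the noise. We also compare with the shared records, and we claim neither this device nor the improved constant as new.

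All of these arguments differentiate the regularizer twice, as does the proof in [1]. Kifer, Smith and Thakurta [5] remove that requirement by mollifying the regularizer, proving that the minimizers converge, and applying a limit theorem for differential privacy. Their method remains in use [9]. Thus the shortest earlier route to the full theorem that we know combines a multivariate change of variables, the determinant lemma and this approximation argument. Our proof needs none of the three.

Neel et al. [10] analyze modified mechanisms for nonconvex losses. Zhang, Khalili and Liu [11] study the privacy loss accumulated over all ADMM iterations, for twice continuously differentiable regularizers.

### B. Organization of the Paper

Section II fixes the model and the privacy notion. Section III states the guarantees for DVP and its primal counterpart. Section IV examines the sharpness and scope of the bound, and Section V concludes. The proofs are in the appendices.

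## II. Problem Statement

We use the setting of [1]. Node $p$ of a connected undirected network has a set $\mathcal N_p$ of $N_p$ neighbors. It holds a dataset $D_p=\{(x_{ip},y_{ip})\}_{i=1}^{B_p}$ with $x_{ip}\in\mathbb R^d$ and $y_{ip}\in\{-1,1\}$. Given constants $C^R,\rho>0$, its objective is

$$
Z_p(f|D_p)=\frac{C^R}{B_p}\sum_{i=1}^{B_p}\mathcal L(y_{ip}f^Tx_{ip})+\rho R(f).
$$

Norms are Euclidean. A function $H$ is $\kappa$-strongly convex if $H-\frac\kappa2\|\cdot\|^2$ is convex.

**Assumption 1.** The loss $\mathcal L:\mathbb R\to\mathbb R$ is strictly convex and twice differentiable, with $|\mathcal L'|\le1$ and $|\mathcal L''|\le c_1$.

**Assumption 2.** The regularizer $R$ is $1$-strongly convex and of class $C^1$.

**Assumption 3.** Every feature vector has norm at most $1$.

From Assumption 1, the privacy proofs use only that $\mathcal L'$ is nondecreasing, $c_1$-Lipschitz and bounded by $1$ in absolute value.

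### A. Distributed ERM

Each node maintains a classifier $f_p(t)$ and a dual variable $\lambda_p(t)$. For a penalty parameter $\eta>0$, non-private ADMM takes $f_p(t+1)$ to be the minimizer of

$$
L_p^N(f)=Z_p(f|D_p)+2\lambda_p(t)^Tf+\eta\sum_{i\in\mathcal N_p}\Big\|f-\tfrac12\big(f_p(t)+f_i(t)\big)\Big\|^2 .
$$

The node broadcasts this classifier and then sets

$$
\lambda_p(t+1)=\lambda_p(t)+\frac\eta2\sum_{i\in\mathcal N_p}\big(f_p(t+1)-f_i(t+1)\big). \tag{1}
$$

### B. Privacy Concerns

Two datasets are *neighboring* if one is obtained from the other by replacing a single record. The *state* at iteration $t$ consists of the variables carried over from earlier iterations. For a given state, let $K_p^t(D_p)$ be the random vector that node $p$ releases.

**Definition 1** (Dynamic differential privacy [1]). An algorithm is *dynamically $\alpha(t)$-differentially private* if

$$
\Pr[K_p^t(D_p)\in S]\le e^{\alpha_p(t)}\Pr[K_p^t(D_p')\in S]
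$$

for all nodes $p$, iterations $t$, states, neighboring datasets $D_p,D_p'$ and Borel sets $S\subseteq\mathbb R^d$.

As in the proofs of [1], the state is the same on both sides. The parameter $\alpha_p(t)>0$ is therefore the privacy cost of one update.

## III. Dynamic Privacy Preservation

Fix $p$ and $t$, and write $\alpha=\alpha_p(t)$. For $\zeta>0$, let $\nu$ be the probability measure on $\mathbb R^d$ with density $q(b)\propto e^{-\zeta\|b\|}$. The triangle inequality gives

$$
q(b)\le e^{\zeta\|b-b'\|}q(b')\qquad\text{for all } b,b'. \tag{2}
$$

### A. Dual Variable Perturbation

**Algorithm 1** (One update of DVP at node $p$).

1. Put $\hat\alpha=\alpha-2\ln\Big(1+\dfrac{c_1C^R}{B_p(\rho+2\eta N_p)}\Big)$. If $\hat\alpha>0$, put $\Phi=0$. Otherwise put $\Phi=\dfrac{c_1C^R}{B_p(e^{\alpha/4}-1)}-\rho-2\eta N_p$ and reset $\hat\alpha=\alpha/2$.
2. Draw a fresh vector $\epsilon\sim\nu$ with $\zeta=\hat\alpha/2$.
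3. Release the minimizer $f_p(t+1)$ of
$$
L_p^{dual}(f)=L_p^N(f)+\frac\Phi2\|f\|^2+\frac{C^R}{B_p}\epsilon^Tf .
$$
4. Update $\lambda_p$ by (1).

The last term in Step 3 amounts to adding $\frac{C^R}{2B_p}\epsilon$ to the dual variable. This is Algorithm 2 of [1], with the value of $\zeta$ chosen in the proof there and in [4]. Define

$$
\kappa=\frac{B_p}{C^R}(\rho+\Phi+2\eta N_p)>0,\qquad \gamma=\frac{c_1}{\kappa}.
$$

In the second branch of Step 1 we have $1+\gamma=e^{\alpha/4}$. Hence both branches satisfy

$$
\hat\alpha+2\ln(1+\gamma)=\alpha. \tag{3}
$$

**Theorem 1.** *Under Assumptions 1–3, DVP is dynamically $\alpha(t)$-differentially private. More precisely, for every state, all neighboring $D_p,D_p'$ and every Borel set $S$,*

$$
\Pr[K_p^t(D_p)\in S]\le(1+\gamma)e^{2\zeta}\,\Pr[K_p^t(D_p')\in S], \tag{4}
$$

*and $(1+\gamma)e^{2\zeta}\le e^{\alpha_p(t)}$. Whenever the outputs have densities, these satisfy $Q(f|D_p)\le e^{\alpha_p(t)}Q(f|D_p')$ almost everywhere, and at every point where both are continuous.*

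**Proof:** Appendix A.

### B. Primal Variable Perturbation

For completeness we include the second privacy theorem of [1]. In *primal variable perturbation* (PVP), node $p$ minimizes a function of the same form as $L_p^N$, in which the centers of the quadratic terms are again determined by the state. It releases the minimizer plus a fresh vector $\epsilon\sim\nu$, where $\zeta=\rho B_p\alpha/(2C^R)$. The final iteration is an update of DVP.

**Theorem 2.** *Under Assumptions 1–3, PVP is dynamically $\alpha(t)$-differentially private.*

**Proof:** Appendix B, by the standard sensitivity argument of [2], [4].

## IV. Analysis of the Bound

Nothing in this section is needed for Theorems 1 and 2.

### A. Sharpness

The proof of (4) is valid for every $\zeta>0$, and its constant is the best possible.

**Theorem 3.** *Fix the parameters of Algorithm 1, allowing any $\zeta>0$ in Step 2, and let $r<(1+\gamma)e^{2\zeta}$. In dimension one there are a loss, a regularizer and neighboring datasets satisfying Assumptions 1–3, together with a state and an interval $S$, such that*

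$$
\Pr[K_p^t(D_p)\in S]>r\,\Pr[K_p^t(D_p')\in S].
$$

*If $\kappa\ge1$, all state variables can be taken to be zero.*

**Proof:** Appendix C.

For the value $\zeta=\hat\alpha$ printed in the pseudocode of [1], Theorem 3 and (3) show that the worst-case privacy loss is $2\alpha-3\ln(1+\gamma)$. This exceeds $\alpha$ whenever $\alpha>3\ln(1+\gamma)$. For example, take $B_p=100$, $c_1=1/4$ and $C^R=\rho=\eta=N_p=\alpha=1$. Then $\gamma=1/1200$ and the loss exceeds $1.99$. The printed value must therefore be read as a misprint for $\hat\alpha/2$.

### B. Regularity

Under Assumption 2 the output need not have a density. For example, let $d=1$ and let $R'(f)$ be $f$ plus the Cantor function, extended by constants outside $[0,1]$. The derivative of the local objective then maps the Cantor set onto a set of positive length. By (6) below, the output lies in the Cantor set with positive probability. So a direct computation of output densities cannot cover all the regularizers that Theorem 1 allows.

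Our argument compares sets, and it still applies when the regularizer has no derivative. For the present losses, this recovers the pure-privacy extension of [5] without its limit theorem.

**Theorem 4.** *Theorem 1 remains true for every proper, lower semicontinuous, $1$-strongly convex $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. In particular, $R$ may include an $l_1$ penalty or the constraint that $f$ lie in a fixed closed convex set.*

**Proof:** Appendix D.

## V. Conclusion

Adding one record moves the noise that produces a given output by at most $1$, parallel to a fixed direction. It stretches lengths in that direction by a factor between $1$ and $1+\gamma$. These two facts give the privacy theorem for DVP with its exact constant. The sample-size bounds of [1] concern accuracy and are not treated here.

## Appendix A: Proof of Theorem 1

Let $H$ be $\kappa$-strongly convex and of class $C^1$. Since the gradient of a convex function is monotone,

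$$
\big(\nabla H(g)-\nabla H(f)\big)^T(g-f)\ge\kappa\|g-f\|^2 . \tag{5}
$$

For each $b$, the function $H(f)-b^Tf$ has a unique minimizer, characterized by $\nabla H(f)=b$. So $\nabla H$ is a continuous bijection of $\mathbb R^d$, and its inverse is $1/\kappa$-Lipschitz by (5). When $b\sim\nu$, the minimizer lies in a Borel set $S$ with probability

$$
\pi_H(S)=\nu\big(\nabla H(S)\big). \tag{6}
$$

We deduce the theorem from Lemma 5, which is proved immediately afterwards.

**Proof (Theorem 1).** Let $(x,y)\in D_p$ and $(x',y')\in D_p'$ be the records that differ, and put $z=yx$ and $z'=y'x'$. After multiplication by $B_p/C^R$, the two objectives in Step 3 are

$$
G(f)+\mathcal L(z^Tf)-b^Tf\qquad\text{and}\qquad G(f)+\mathcal L(z'^Tf)-b^Tf .
$$

Here $b=-\epsilon\sim\nu$, and $G$ collects the remaining terms, which are common to both. The function $G$ is $C^1$ and $\kappa$-strongly convex. The upper bound of Lemma 5 for $z$ and its lower bound for $z'$ give

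$$
\Pr[K_p^t(D_p)\in S]\le(1+\gamma)e^{\zeta}\,\pi_G(S)\le(1+\gamma)e^{2\zeta}\Pr[K_p^t(D_p')\in S].
$$

Since $2\zeta=\hat\alpha$, the constant equals $e^\alpha/(1+\gamma)\le e^\alpha$ by (3). The inequality holds for all Borel sets, so it passes to the densities. ∎

**Lemma 5.** *Let $G$ be $\kappa$-strongly convex and of class $C^1$, let $\|z\|\le1$, and put $F(f)=G(f)+\mathcal L(z^Tf)$ and $\gamma=c_1/\kappa$. Then for every Borel set $S$,*

$$
e^{-\zeta}\,\pi_G(S)\le\pi_F(S)\le(1+\gamma)e^{\zeta}\,\pi_G(S).
$$

**Proof (Lemma 5).** We may assume $z\ne0$. The homeomorphism $\Psi=\nabla F\circ(\nabla G)^{-1}$ is given by

$$
\Psi(u)=u+\mathcal L'(z^Tf)\,z,\qquad\text{where } u=\nabla G(f).
$$

It maps each line parallel to $z$ onto itself, and it moves each point by at most $1$.

Take two points $u=\nabla G(f)$ and $u+sz=\nabla G(g)$ of such a line, with $s>0$, and put $\delta=z^T(g-f)$. By (5),

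$$
s\delta\ge\kappa\|g-f\|^2\ge\kappa\delta^2,
$$

so $0\le\delta\le s/\kappa$. Because $\mathcal L'$ is nondecreasing and $c_1$-Lipschitz, it follows that $0\le\mathcal L'(z^Tg)-\mathcal L'(z^Tf)\le\gamma s$. Hence

$$
\Psi(u+sz)-\Psi(u)=s'z\qquad\text{with } s\le s'\le(1+\gamma)s. \tag{7}
$$

On each of these lines, $\Psi$ therefore multiplies the length of every interval, and so of every Borel set, by a factor between $1$ and $1+\gamma$. By Fubini's theorem, the measure $m(A)=\operatorname{vol}(\Psi(A))$ satisfies

$$
\operatorname{vol}\le m\le(1+\gamma)\operatorname{vol}.
$$

Now let $A=\nabla G(S)$, so that $\Psi(A)=\nabla F(S)$. By (6) and the definition of $m$,

$$
\pi_G(S)=\int_Aq(u)\,du,\qquad \pi_F(S)=\int_Aq(\Psi(u))\,m(du).
$$

By (2), $e^{-\zeta}q(u)\le q(\Psi(u))\le e^{\zeta}q(u)$. Both bounds follow. ∎

## Appendix B: Proof of Theorem 2

**Proof (Theorem 2).** Theorem 1 covers the final iteration. At any other iteration, scale the two objectives as in Appendix A. They become $G(f)+\mathcal L(z^Tf)$ and $G(f)+\mathcal L(z'^Tf)$, where $G$ is $(\rho B_p/C^R)$-strongly convex. Their minimizers $f$ and $g$ satisfy

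$$
\|\nabla G(f)-\nabla G(g)\|=\|\mathcal L'(z'^Tg)z'-\mathcal L'(z^Tf)z\|\le2 .
$$

By (5), $\|f-g\|\le2C^R/(\rho B_p)=\alpha/\zeta$. The released vectors have densities $q(\cdot-f)$ and $q(\cdot-g)$, whose ratio is at most $e^\alpha$ by (2). ∎

## Appendix C: Proof of Theorem 3

**Proof (Theorem 3).** Take $R(f)=f^2/2$, give all shared records the feature $0$, and set all classifiers in the state to $0$. Then $G'(f)=\kappa f+2B_p\lambda_p(t)/C^R$. Choose $\lambda_p(t)$ so that $a:=G'(1)\ge1$. If $\kappa\ge1$, the value $\lambda_p(t)=0$ will do.

For $0<\theta\le1$, choose a loss with

$$
\mathcal L'(s)=-1+\theta+\theta\tanh\big(c_1(s-1)/\theta\big).
$$

It has $|\mathcal L'|\le1$ and $0<\mathcal L''\le c_1$, so Assumption 1 holds. Let the differing records be $(1,1)\in D_p$ and $(-1,1)\in D_p'$, and put $F_\pm(f)=G(f)+\mathcal L(\pm f)$. By (6), the outputs have the positive continuous densities $q(F_\pm'(f))F_\pm''(f)$. As $\theta\to0$,

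$$
F_+'(1)\to a-1,\qquad F_-'(1)\to a+1,\qquad F_+''(1)=\kappa+c_1,\qquad F_-''(1)\to\kappa .
$$

Since $a\ge1$, the ratio of the densities at $f=1$ tends to $(1+\gamma)e^{2\zeta}$. For small $\theta$ it exceeds $r$ at $f=1$, and by continuity on an interval $S$ around that point. ∎

## Appendix D: Proof of Theorem 4

**Proof (Theorem 4).** It suffices to prove Lemma 5 when $G$ is proper, lower semicontinuous and $\kappa$-strongly convex, with $\pi_G$ and $\pi_F$ still denoting the laws of the minimizers. Let $M(u)$ be the unique minimizer of $G(f)-u^Tf$. Then $u$ is a subgradient of $G$ at $M(u)$, so (5) becomes

$$
(v-u)^T\big(M(v)-M(u)\big)\ge\kappa\|M(v)-M(u)\|^2 .
$$

In particular, $M$ is continuous. Define $\Psi(u)=u+\mathcal L'(z^TM(u))z$. The derivation of (7) applies with $f=M(u)$ and $g=M(u+sz)$. Thus $\Psi$ is continuous and maps each line parallel to $z$ bijectively onto itself. It moves points by at most $1$, so it is a proper map and hence a homeomorphism.

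The point $M(u)$ minimizes $G(f)-u^Tf$. It also minimizes the convex function $\mathcal L(z^Tf)-(\Psi(u)-u)^Tf$, whose gradient vanishes there. It therefore minimizes their sum $F(f)-\Psi(u)^Tf$. With $A=M^{-1}(S)$, we obtain $\pi_G(S)=\nu(A)$ and $\pi_F(S)=\nu(\Psi(A))$. The comparison of these two quantities in the proof of Lemma 5 now applies unchanged. ∎
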